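\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Thm}{Theorem}[section]

\title{\bf Sparsity-adaptive multiple change-point detection with error control over all independent stationary series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of multiple change-points in the means of $p$ independent series of length $n$. The probability of any false detection must be at most $\alpha$ for every strictly stationary noise, with no mixing or moment conditions. Power is assessed when the partial sums of the noise are sub-Gaussian with a known variance bound. Consider a change of size $\Delta$ in each of $s\ge2$ series, at distance $\delta$ from the other change-points, where $n/\delta\gtrsim\log(np)$. Up to constants depending on $\alpha$, we show that the energy $s\delta\Delta^2$ needed to detect it is the iid Gaussian minimax rate plus $s\{(n/\delta)^{1/(s-1)}-1\}$, provided that $\delta\gtrsim(n/\delta)^{1/(s-1)}$. For smaller $\delta$ no energy suffices. Such error control is therefore free once $s\gtrsim\log(n/\delta)$, and has a polynomial cost for fixed $s$. We then show that the extra term disappears when all the changes are strong. If $\delta\gtrsim1$ and every change exceeds a multiple of the iid Gaussian rate after its largest coordinate is deleted, then all of them are found by a procedure that knows neither the sparsities nor the spacing. A change confined to one series cannot be reliably detected at any size.
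\end{abstract}

\section{Introduction}\label{sec:intro}

Large panels of time series, such as regional house prices or sensor records, often show both abrupt changes and serial dependence. The two are hard to tell apart, because a stationary process can itself move between levels \citep{diebold}. The difficulty is greatest when changes are frequent, as there is then no long stable stretch from which to learn the noise. The usual remedy is to assume a rate at which the dependence decays. This paper determines what can be detected when protection against false detections may not rest on any such assumption.

We observe
\begin{equation}\label{model}
X_{i,t}=f_{i,t}+\ve_{i,t},\qquad i=1,\dots,p,\quad t=1,\dots,n,
\end{equation}
where $f$ is deterministic. The change-points $\eta_1<\dots<\eta_N$ are the times $t$ with $f_{\cdot,t}\ne f_{\cdot,t+1}$, and $\eta_0=0$, $\eta_{N+1}=n$. The jump, sparsity and spacing of $\eta_\ell$ are
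\[
\theta_\ell=f_{\cdot,\eta_\ell+1}-f_{\cdot,\eta_\ell},\qquad S_\ell=\|\theta_\ell\|_0,\qquad
\delta_\ell=\min(\eta_\ell-\eta_{\ell-1},\,\eta_{\ell+1}-\eta_\ell),
\]
and its energy is $\delta_\ell\|\theta_\ell\|_2^2$. We write $\|\theta\|_{(k)}$ for the Euclidean norm of $\theta$ after its $k$ entries of largest modulus are deleted. There are two conditions on the noise.
\begin{itemize}
\item[(S)] The rows $\ve_{1,\cdot},\dots,\ve_{p,\cdot}$ are independent, and each is a stretch of a strictly stationary process. Their laws are unknown and may differ.
\item[(G)] $\E\exp(\lambda\sum_{t\in I}\ve_{i,t})\le\exp(\lambda^2|I|/2)$ for all $i$, all intervals $I$ and all $\lambda\in\mathbb R$.
\end{itemize}
Error control will use only (S). Condition (G) enters only in statements about power. It holds for iid $N(0,1)$ noise and, after division by a common known bound, for Gaussian series with bounded spectral densities and for linear processes with sub-Gaussian innovations and summable coefficients.

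An interval $(u,w]=\{u+1,\dots,w\}$ \emph{covers} $\eta_\ell$ if $u<\eta_\ell<w$, and is \emph{null} if it covers no change-point. A procedure returns a collection of disjoint intervals. We call it \emph{honest} at level $\alpha$ if
\begin{equation}\label{honest}
\PP(\text{some returned interval is null})\le\alpha\quad\text{for every $f$ and every noise satisfying (S).}
\end{equation}
This is the guarantee of \citet{nsp}, imposed over the class (S). A procedure \emph{detects} $\eta_\ell$ if it returns an interval that covers $\eta_\ell$ and no other change-point. Throughout, $0<\alpha\le1/10$.

For iid Gaussian noise the detection problem is well understood. Let
\begin{equation}\label{rate}
r(s,\gamma)=s\log\Big(1+\frac{\sqrt{p\gamma}}{s}\Big)+\gamma .
\end{equation}
\citet{pilliat} show that the minimax energy for detection is of order $r(S_\ell,\log(n/\delta_\ell))$; see also \citet{liu} and \citet{moen}. Methods for serially dependent panels include those of \citet{jirak}, \citet{cho}, \citet{chen}, \citet{wang} and \citet{li}, which are calibrated under weak-dependence conditions. \citet{liu} treat a single dense change in Gaussian noise with a bound on the summed autocovariances. In a separate literature, time shifts are used to test for association or coincidence between series \citep{walter,harris,liang}, and the test of \citet{harris} is valid under stationarity alone. We use that principle, but know of no published detection boundary under \eqref{honest}.

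Our starting point is the bottom-up method of \citet{maeng} for frequent changes of varying sparsity in independent series. It ranks each aggregated contrast among the other contrasts in its layer, which needs no null distribution. Its final decisions use thresholds, however, and under dependence these rely on exponential mixing. Its consistency theorem for iid Gaussian noise requires $N=O(\log n)$ and energy of order $N\log n\,\max_\ell\min(S_\ell\log n,\,p+\log n)$. We let comparisons across time carry the whole burden of error control. Our contributions are as follows; constants may depend on $\alpha$, and $n/\delta\gtrsim\log(np)$.

\begin{enumerate}
\item We find the boundary for honest detection of a given change-point when the rest of the signal is arbitrary. For a change of size $\Delta$ in each of $s\ge2$ series, with spacing $\delta\gtrsim(n/\delta)^{1/(s-1)}$, the boundary under (G) is
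\begin{equation}\label{boundary}
s\delta\Delta^2\;\asymp\;\rho(s):=r\big(s,\log(n/\delta)\big)+s\big\{(n/\delta)^{1/(s-1)}-1\big\}.
\end{equation}
For smaller $\delta$, detection is impossible. The second term measures how closely the spontaneous jumps of $s$ independent stationary series can coincide by chance. It creates a phase transition in sparsity that is absent from the iid theory.

\item We show that this term vanishes when every change-point is strong, which is the usual setting of consistency theorems. Let $\delta=\min_\ell\delta_\ell\gtrsim1$, assume (G), and suppose that $\delta\|\theta_\ell\|_{(1)}^2\gtrsim r(S_\ell,\log(n/\delta))$ for all $\ell$. Then an honest procedure detects all the change-points, with no restriction on $N$ and no knowledge of $\delta$ or the $S_\ell$. The whole price of honesty is thus the loss of one series at each change-point, and that loss cannot be avoided.
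\end{enumerate}

Section~\ref{sec2} describes the two procedures and Section~\ref{sec3} states the results. Proofs are in Appendix~\ref{pf}, and Appendix~\ref{appB} allows some dependence between the series.

\section{Methodology}\label{sec2}

\subsection{Comparing contrasts across time}\label{sec:contrasts}

A \emph{scale} is a number $h\in\{1,2,4,\dots\}$ with $h\le n/5$. A \emph{window} at scale $h$ is an interval $W=(u,u+5h]\subseteq(0,n]$ with $u$ a multiple of $h$. There are at most $n/h$ of them. With $X_i(a,b]=\sum_{t=a+1}^bX_{i,t}$, define
\[
Y_{i,W}=\frac{X_i(u+2h,u+3h]-X_i(u,u+h]}{2\sqrt h},\qquad
Y'_{i,W}=\frac{X_i(u+4h,u+5h]-X_i(u+2h,u+3h]}{2\sqrt h}.
\]
The second contrast is the first one moved by $2h$. If $W$ is null, then under (S) the two have the same law, whatever that law is. A change in the second block of $W$ shifts $Y_{i,W}$ and leaves $Y'_{i,W}$ alone.

\subsection{Adaptivity to unknown sparsity level}\label{sec:sparsity}

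Put
\[
\Lambda=\log_2(4np),\qquad \gamma_h=\log\frac{n\Lambda}{\alpha h},\qquad \cD=\{1,2,4,\dots,2^{\lceil\log_2p\rceil}\}.
\]
Both $|\cD|$ and the number of scales are at most $\Lambda$. For $s\ge1$ and $\gamma\ge1$ let
\begin{equation}\label{scores}
\begin{gathered}
\pi_s=\min\{1,s^2/(p\gamma)\},\qquad a_s^2=2\log(1/\pi_s),\qquad \phi_s(x)=(x^2-a_s^2)_+,\\
b_s=64\,r(s,\gamma)/\gamma,\qquad \psi_s=\min(\phi_s,b_s),\qquad \lambda_s=2^{-11}/b_s .
\end{gathered}
\end{equation}
At scale $h$ we take $\gamma=\gamma_h$. Thresholding at $a_s$ follows \citet{collier} and \citet{liu}. Their statistics are centered by a Gaussian expectation, whereas we subtract the score of the moved contrast.

\subsection{The local procedure}\label{sec:local}

This procedure attaches to each window an e-value, that is, a nonnegative statistic with expectation at most one when the window is null \citep{vovk}. It uses a set $\cH$ of scales, by default all of them, and thresholds $M_h=|\cH|n/(\alpha h)$. There are two kinds of evidence.

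\paragraph{Many series.} For $s\in\cD$ let
\begin{equation}\label{E1}
E_W^{(s)}=\prod_{i=1}^p\Big[1+\lambda_s\big\{\psi_s(Y_{i,W})-\psi_s(Y'_{i,W})\big\}\Big].
\end{equation}
Each factor is bounded, so $E_W^{(s)}$ can reach $M_h$ only if at least of order $\log M_h$ series contribute.

\paragraph{Few series.} When few series change, the evidence lies in how precisely their jumps coincide. Fix a constant $K\ge4$, and for $s\in\{2,\dots,p\}$ put
\[
w_s=\frac{h}{K M_h^{1/(s-1)}},\qquad \tilde a_s^2=K\Big\{\log\frac{ep}{s}+\frac{\gamma_h}{s}\Big\}.
\]
If $w_s<1$, set $\tilde E_W^{(s)}=0$. Otherwise $g=h/4$ is an integer and $W=(u,u+20g]$. Let $L=6g$, let $P=(u+7g,u+13g]$ be the central $L$ points of $W$, and let
\[
R_{i,t}=\frac{X_i(t,t+g]-X_i(t-g,t]}{2\sqrt g},\qquad u+g\le t\le u+19g .
\]
Call $t\in P$ a \emph{peak} of series $i$ if $|R_{i,t}|>\tilde a_s$ and $t$ is the leftmost maximizer of $|R_{i,t'}|$ over $|t'-t|<L$. Each series has at most one peak in $P$, denoted $\tau_i$. Define
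\begin{equation}\label{E2}
\tilde E_W^{(s)}=\frac1L\sum_{v\in P}\prod_{i=1}^pF_i(v),\qquad
F_i(v)=\begin{cases}\dfrac12+\dfrac{L}{6w_s}\,e^{-|\tau_i-v|/w_s}&\text{if series $i$ has a peak,}\\[6pt] 1&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{Selection.} A window $W$ at a scale $h\in\cH$ is \emph{significant} if
\[
E_W:=\frac1{2|\cD|}\sum_{s\in\cD}E_W^{(s)}+\sum_{s=2}^p2^{-s}\tilde E_W^{(s)}\;\ge\;M_h .
\]
We visit the significant windows from the finest scale upwards, and return each one that is disjoint from those already returned. Similar selection rules appear in \citet{pilliat} and \citet{nsp}.

\subsection{The joint procedure}\label{sec:joint}

The local procedure pays for the number of windows. The joint procedure avoids this by reporting its candidates only if all of them are confirmed by two disjoint parts of the panel. For a window $W$ at scale $h$ and a block $J$ of consecutive series, let
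\[
A(W;J)=\max_{s\in\cD}\ \max_{J'\subseteq J}\ \frac{\big|\sum_{i\in J'}\{\phi_s(Y_{i,W})-\phi_s(Y'_{i,W})\}\big|}{48\,r(s,\gamma_h)},
\]
where $J'$ runs over blocks of consecutive series, and $A(W;\emptyset)=0$. Clearly
\begin{equation}\label{subadd}
A(W;J)\text{ increases with }J,\qquad A(W;[1,p])\le A(W;[1,k])+A(W;(k,p]).
\end{equation}
For each scale $h$, carry out the following steps with $m=\lceil20/\alpha\rceil$.
\begin{enumerate}
\item Assign each window $(u,u+5h']$ with $h'\le h$ to the \emph{cell} $j=\lfloor u/h\rfloor$. The windows in cell $j$ lie in $(jh,(j+5)h]$. Let $A_h(j;J)$ be the maximum of $A(W;J)$ over them, or $0$ if there are none. Cell $j$ is \emph{active} if $A_h(j;[1,p])>1$.
\item Check that any two active cells are at most $4$ or more than $20m$ apart, and that $I_j=((j-10m)h,(j+10m)h]$ lies in $(0,n]$ for each active $j$. The active cells then form \emph{clusters} of diameter at most $4$.
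\item Check that each cluster contains cells $j,j'$, possibly equal, such that $A_h(j;[1,k])>1$ and $A_h(j';(k,p])>2$ for some $k$. If both checks succeed, the scale is \emph{accepted}.
\end{enumerate}
For an active cell let $k(j)=\min\{k:A_h(j;[1,k])>1\}$. Call $j$ a \emph{leader} if $(k(j),j)$ is lexicographically smallest among the active cells within distance $4$ of $j$. At an accepted scale each cluster has exactly one leader. Let $\hat h$ be the accepted scale with the most clusters, taking the smallest in case of ties. The procedure returns the intervals $I_j$ of the $\hat N$ leaders at scale $\hat h$, with location estimates $j\hat h$, ordered as $\hat\eta_1<\dots<\hat\eta_{\hat N}$. If no scale is accepted it returns nothing.

\subsection{Additional considerations}

\subsubsection{Noise level and constants}
A wrong normalization of the data affects power but never honesty. If the bound in (G) is known only to lie among $B$ candidates, one can pool the significant windows from $B$ runs of the local procedure at level $\alpha/B$. This adds $\log B$ to $\gamma_h$ and multiplies $M_h$ by $B$. Our results concern rates: the constants are large, and we report no numerical study.

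\subsubsection{Computational complexity}
There are at most $2n$ windows. Cumulative sums and running extrema give all the $E_W^{(s)}$, and the whole joint procedure, in $O(np\log(2p))$ operations. The statistics \eqref{E2} cost $O(np)$ per scale and per value of $s$. Only values $s\lesssim\gamma_h$ are used in the proof of Theorem~\ref{thm3}.

\section{Theoretical results}\label{sec3}

We begin with error control, which holds for every $n$, $p$ and signal.

\begin{thm}\label{thm1}
The local procedure, with any $\cH$ and any $K\ge4$, and the joint procedure are both honest at level $\alpha$.
\end{thm}

The joint procedure makes no correction in $m$ for the number of locations, scales or splits of the panel. In the proof, the series are revealed one at a time until a false candidate first appears. The remaining series are unlikely to confirm that candidate, and one failure blocks the whole report. The stopping argument is in the spirit of \citet{hj}, and the all-or-nothing rule uses the intersection--union principle \citep{berger}.

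From now on $K$ is a sufficiently large absolute constant.

\begin{thm}\label{thm2}
Assume (S) and (G). There is an absolute constant $C$ such that the local procedure has the following properties.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-2\alpha$, simultaneously for all $\ell$ and all $h\in\cH$ with $h\le\delta_\ell/10$ and
\begin{equation}\label{condA}
h\,\|\theta_\ell\|^2_{(\lceil C\gamma_h\rceil)}\ge C\,r(S_\ell,\gamma_h),
\end{equation}
the change-point $\eta_\ell$ is detected by an interval of length at most $5h$.
\item Let $S_\ell=s\ge2$, let all nonzero entries of $\theta_\ell$ have modulus at least $\Delta$, and let $x>0$. Suppose that $h\in\cH$ satisfies $CM_h^{1/(s-1)}\le h\le\delta_\ell/10$ and
\begin{equation}\label{condB}
h\Delta^2\ge C\Big\{\log\frac{ep}{s}+\frac{\gamma_h}{s}+\Big(1+\frac xs\Big)M_h^{1/(s-1)}\Big\}.
\end{equation}
Then, with probability at least $1-2\alpha-e^{-x}$, $\eta_\ell$ is detected by an interval of length at most $5h$.
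\end{enumerate}
\end{thm}

Neither condition involves $N$ or the sizes of the other changes. Since $r(s,\gamma)\le\sqrt{p\gamma}+\gamma$, part (a) gives the $\sqrt p$ rate for dense changes without estimating any long-run variance.

We next show that these conditions give the exact boundary. For an integer $\delta\ge1$, let $\cF(s,\delta,\Delta)$ be the set of pairs $(f,\eta)$ in which $\eta$ is a change-point of $f$ with spacing at least $\delta$, and its jump has exactly $s$ nonzero entries, each of modulus at least $\Delta>0$. The rest of $f$ is arbitrary. Recall $\rho(s)$ from \eqref{boundary}.

\begin{thm}\label{thm3}
There are constants $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that the following holds whenever $2\le s\le p$ and $n/\delta\ge\max(C_\alpha,\Lambda)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $s\delta\Delta^2\ge C_\alpha\rho(s)$ and $\delta\ge C_\alpha(n/\delta)^{1/(s-1)}$. Run the local procedure with the single scale $h\in(\delta/20,\delta/10]$. For every $(f,\eta)\in\cF(s,\delta,\Delta)$ and every noise satisfying (S) and (G), it detects $\eta$ with probability at least $1-3\alpha$.
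\item Suppose that $s\delta\Delta^2\le c_\alpha\rho(s)$ or $\delta\le c_\alpha(n/\delta)^{1/(s-1)}$. For every honest procedure there is $(f,\eta)\in\cF(s,\delta,\Delta)$ such that, under iid $N(0,1)$ noise, the probability of returning any interval is at most $2\alpha$.
\end{enumerate}
\end{thm}

If $\delta$ is unknown and all scales are used, $M_h$ grows by a factor of at most $\Lambda$. Part (a) then holds with $C_\alpha$ multiplied by $\Lambda^{1/(s-1)}$, which is at most $e^2$ once $s\ge\log\Lambda$.

Write $\Gamma=\log(n/\delta)$. For $s\ge\Gamma$ the second term of $\rho(s)$ is $O(\Gamma)$, so honesty costs only a constant factor. If $\log p\asymp\Gamma\to\infty$, the transition is at $s\approx\Gamma/\log\Gamma$: the ratio $\rho(s)/r(s,\Gamma)$ is bounded for $s\ge1+\Gamma/\log\Gamma$, and diverges for $s\le(1-\epsilon)\Gamma/\log\Gamma$ with $\epsilon>0$ fixed. For example, if $p=n$ and $\delta\asymp n^{2/3}$, a change in two series needs energy of order $n^{1/3}$ and a change in three needs $n^{1/6}$. A procedure that may assume iid Gaussian noise needs only $\log n$ in both cases.

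The polynomial lower bound uses signals that also contain many changes confined to one series. It fails when every change is shared.

\begin{thm}\label{thm4}
\begin{enumerate}[label=(\alph*)]
\item Assume (S) and (G), and let $N\ge1$ and $\delta=\min_\ell\delta_\ell$. Suppose that a scale $h\le\delta/(21m)$ satisfies
\begin{equation}\label{condJ}
h\,\|\theta_\ell\|_{(1)}^2\ge5000\,r(S_\ell,\gamma_h),\qquad \ell=1,\dots,N.
\end{equation}
Then, with probability at least $1-1/\Lambda$, the joint procedure detects every change-point, $\hat N=N$ and $\max_\ell|\hat\eta_\ell-\eta_\ell|\le5h$. Such a scale exists if, for an absolute constant $C$,
\begin{equation}\label{condJ2}
\delta\ge C/\alpha\quad\text{and}\quad\delta\,\|\theta_\ell\|_{(1)}^2\ge(C/\alpha)\,r(S_\ell,\gamma_\delta)\ \text{ for all }\ell .
\end{equation}
\item Let $2\le s\le p$ and $n/\delta\ge C_\alpha$. For every honest procedure there is a signal with $N=2$, $\delta_\ell\ge\delta$, $S_\ell=s$ and $\delta\|\theta_\ell\|_{(1)}^2\ge r(s,\log(n/\delta))/6$ for which, under iid $N(0,1)$ noise, an interval is returned with probability at most $2\alpha$.
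\item Let $n\ge2$ and $\Delta>0$. For every honest procedure there is a signal whose only change has size $\Delta$, lies in $[n/4,3n/4]$ and affects one series, for which, under iid $N(0,1)$ noise, an interval is returned with probability at most $3\alpha$.
\end{enumerate}
\end{thm}

When $n/\delta\ge\Lambda$ and $\alpha$ is fixed, $\gamma_\delta\asymp\log(n/\delta)$. Part (b) then shows that the energy condition in \eqref{condJ2} is rate-optimal at every sparsity $s\ge2$. Part (c) shows that $\|\theta_\ell\|_{(1)}$ cannot be replaced by $\|\theta_\ell\|_2$. The series involved may differ from one change-point to the next. We make no optimality claim for the localization bound in (a).

\begin{thebibliography}{99}
\small
\bibitem[Berger(1982)]{berger} Berger, R.~L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics}, 24:295--300.
\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
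\bibitem[Chen et~al.(2022)]{chen} Chen, L., Wang, W., and Wu, W.~B. (2022). Inference of breakpoints in high-dimensional time series. \emph{J. Amer. Statist. Assoc.}, 117:1951--1963.
\bibitem[Cho(2016)]{cho} Cho, H. (2016). Change-point detection in panel data via double CUSUM statistic. \emph{Electron. J. Stat.}, 10:2000--2038.
\bibitem[Collier et~al.(2017)]{collier} Collier, O., Comminges, L., and Tsybakov, A.~B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.}, 45:923--958.
\bibitem[Diebold and Inoue(2001)]{diebold} Diebold, F.~X. and Inoue, A. (2001). Long memory and regime switching. \emph{J. Econometrics}, 105:131--159.
\bibitem[Fryzlewicz(2024)]{nsp} Fryzlewicz, P. (2024). Narrowest Significance Pursuit: inference for multiple change-points in linear models. \emph{J. Amer. Statist. Assoc.}, 119:1633--1646.
\bibitem[Harris(2020)]{harris} Harris, K.~D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.
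\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30.
\bibitem[Hoffmann-J{\o}rgensen(1974)]{hj} Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued random variables. \emph{Studia Math.}, 52:159--186.
\bibitem[Janson(2004)]{janson} Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms}, 24:234--248.
\bibitem[Jirak(2015)]{jirak} Jirak, M. (2015). Uniform change point tests in high dimension. \emph{Ann. Statist.}, 43:2451--2483.
\bibitem[Li et~al.(2026)]{li} Li, J., Zou, H., Haddad, M. F.~C., and Chen, L. (2026). One scalar suffices: multiscale change-point detection in high dimensions. arXiv:2612.34117.
\bibitem[Liang et~al.(2025)]{liang} Liang, R., Dyson, S., Barber, R.~F., and Holz, D.~E. (2025). False positive control in time series coincidence detection. arXiv:2512.17372.
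\bibitem[Liu et~al.(2021)]{liu} Liu, H., Gao, C., and Samworth, R.~J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.}, 49:1081--1112.
\bibitem[Maeng et~al.(2026)]{maeng} Maeng, H., Wang, T., and Fryzlewicz, P. (2026). High-dimensional sparsity-adaptive multiple change-point detection. arXiv:2607.20928.
\bibitem[Moen et~al.(2023)]{moen} Moen, P. A.~J., Glad, I.~K., and Tveten, M. (2023). Efficient sparsity adaptive changepoint estimation. arXiv:2306.04702.
\bibitem[Pilliat et~al.(2023)]{pilliat} Pilliat, E., Carpentier, A., and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Stat.}, 17:1240--1315.
\bibitem[Vovk and Wang(2021)]{vovk} Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. \emph{Ann. Statist.}, 49:1736--1754.
\bibitem[Walter et~al.(2015)]{walter} Walter, V., Wright, F.~A., and Nobel, A.~B. (2015). Consistent testing for recurrent genomic aberrations. \emph{Biometrika}, 102:783--796.
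\bibitem[Wang et~al.(2022)]{wang} Wang, R., Zhu, C., Volgushev, S., and Shao, X. (2022). Inference for change points in high-dimensional data via selfnormalization. \emph{Ann. Statist.}, 50:781--806.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{pf}

Below, $c$ and $C$ are positive absolute constants that may change from line to line. Call $Z$ \emph{sub-Gaussian} if $\E e^{\lambda Z}\le e^{\lambda^2/2}$ for all $\lambda$. Then $\E Z=0$, $\E Z^2\le1$, $\PP(Z^2>y)\le2e^{-y/2}$ and $\E Z^4\le16$.

Let $Z_{i,W}$ and $Z'_{i,W}$ be the contrasts of Section~\ref{sec:contrasts} computed from the noise. Under (S) they have the same law. Under (G) they are sub-Gaussian, by the Cauchy--Schwarz inequality. For $h\le\delta_\ell/10$, let $W_{\ell,h}$ be the window with $u=h(\lfloor\eta_\ell/h\rfloor-1)$. It covers only $\eta_\ell$, and $u+h\le\eta_\ell<u+2h$. Hence, for $W=W_{\ell,h}$,
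\begin{equation}\label{shift}
Y_{i,W}=Z_{i,W}+\mu_i,\qquad Y'_{i,W}=Z'_{i,W},\qquad \mu=\theta_\ell\sqrt h/2 .
\end{equation}

\subsection{Some useful lemmas}

\begin{lem}\label{lem1}
Let $s,\gamma\ge1$ and $r=r(s,\gamma)$. The function $r$ increases in both arguments, and multiplying either argument by $x\ge1$ multiplies it by at most $x$. Moreover
\[
sa_s^2\le4r,\qquad p\pi_s\gamma\le3r^2,\qquad \min(s,p)\,\gamma\le3r^2,
\]
and $\E\phi_s(Z)^k\le2\pi_s\,k!\,2^k$ for every sub-Gaussian $Z$ and integer $k\ge1$.
\end{lem}

\begin{proof}
The first claims follow from concavity of $\log(1+\cdot)$, as does $r\ge(\log2)\min(s,\sqrt{p\gamma})$. This gives $p\pi_s\gamma=\min(s^2,p\gamma)\le3r^2$. If $s\le\sqrt{p\gamma}$ then $s\gamma\le r^2/\log2$, since $\gamma\le r$; otherwise $p\gamma\le3r^2$. Next, $a_s^2\le4\log(1+\sqrt{p\gamma}/s)$. Finally, integrate the bound $\PP(\phi_s(Z)>y)\le2\pi_se^{-y/2}$.
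\end{proof}

\begin{lem}\label{lem2}
Let $s,\gamma\ge1$ and $C_0=2^{27}$. For each $i\le p$ let $Z_i$ and $Z_i'$ be sub-Gaussian with the same law. Let $\mu\in\mathbb R^p$ have at most $s$ nonzero entries, and suppose that $\|\mu\|_{(k)}^2\ge C_0r(s,\gamma)$ for some $k\ge C_0\gamma$. Then $D_i=\psi_s(Z_i+\mu_i)-\psi_s(Z_i')$ satisfies
\[
\prod_{i=1}^p\E\,(1+\lambda_sD_i)^{-1}\le e^{-4\gamma}.
\]
\end{lem}

\begin{proof}
Drop the index $s$. Put $\nu_i=\min(\mu_i^2,b)$ and $\nu=\sum_i\nu_i$. Either at least $k$ of the $\mu_i^2$ exceed $b$, in which case $\nu\ge kb$, or $\nu\ge\|\mu\|_{(k)}^2$. In both cases $\nu\ge C_0r$.

Let $\chi(x)=\min(x^2,b)$, so that $\chi-a^2\le\psi\le\chi$. We claim that
\begin{equation}\label{gain}
\E\chi(Z_i+\mu_i)-\E\chi(Z_i)\ge\nu_i/64-32/b .
\end{equation}
If $\mu_i^2\le b/4$, then $\{(Z_i+\mu_i)^2-b\}_+\le(2Z_i^2-b/2)_+\le2Z_i^4/b$, so the left side is at least $\mu_i^2-32/b$. If $\mu_i^2>b/4$, then $\chi(Z_i+\mu_i)\ge b/16$ on the event $|Z_i|\le\sqrt b/4$. As $b\ge64$, this event has probability at least $1/2$, and $\E\chi(Z_i)\le1\le b/64$. This proves \eqref{gain}.

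Off the support of $\mu$ we have $\E D_i=0$ and $\E D_i^2\le2\E\phi(Z_i)^2\le32\pi_s$. On the support, $\E D_i\ge\nu_i/64-32/b-a^2$. There also $\chi(Z_i+\mu_i)\le2Z_i^2+2\nu_i$, which gives $\E D_i^2\le144+8b\nu_i$. By Lemma~\ref{lem1} and $b=64r/\gamma$,
\[
\sum_i\E D_i\ge\nu/64-6r,\qquad\sum_i\E D_i^2\le8b\nu+528r^2/\gamma\le b(8\nu+9r).
\]
Since $|\lambda D_i|\le1/2$ and $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, the logarithm of the product is at most
\[
-\lambda(\nu/64-6r)+2\lambda^2b(8\nu+9r)\le-\lambda(\nu/128-7r)\le-2^{19}\lambda r=-4\gamma.\qedhere
\]
\end{proof}

\begin{lem}\label{lem3}
Assume (G), and use the notation of \eqref{E2}.
\begin{enumerate}[label=(\roman*)]
\item If $f_{i,\cdot}$ is constant on $W$, then series $i$ has a peak with probability at most $Ce^{-c\tilde a_s^2}$.
\item Suppose that $f_{i,\cdot}$ has a single jump in $W$, at $\eta\in[u+8g,u+12g)$, of modulus at least $\Delta\ge3\tilde a_s/\sqrt g$. Let $\xi_i=|\tau_i-\eta|$ if series $i$ has a peak, and $\xi_i=L$ otherwise. Then $\E\exp(c\Delta^2\xi_i)\le e$.
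\end{enumerate}
\end{lem}

\begin{proof}
We first record a standard chaining bound. For any interval $I_0$,
\begin{equation}\label{chain}
\PP\Big(\max_{I\subseteq I_0}\Big|\sum_{t\in I}\ve_{i,t}\Big|>y\sqrt{|I_0|}\Big)\le Ce^{-cy^2},
\end{equation}
where $I$ runs over intervals. Indeed, let $2^{k-1}<|I_0|\le2^k$ and cut $I_0$ dyadically, so that level $j$ has at most $2^j$ pieces of length at most $2^{k-j}$. Outside an event of probability $\sum_j2^{j+1}e^{-z^2/2-2j}\le Ce^{-z^2/2}$, each piece at each level $j$ has a sum of modulus at most $(z+2\sqrt j)2^{(k-j)/2}$. Each $I$ is a union of at most two pieces per level, and \eqref{chain} follows. Part (i) is immediate from \eqref{chain} with $I_0=W$.

For (ii), let the jump be $\theta$, and by symmetry take $\theta>0$. With $U(t)=\sum_{t'\le t}\ve_{i,t'}$,
\begin{equation}\label{mosum}
2\sqrt g\,R_{i,t}=\theta(g-|t-\eta|)_++U(t+g)-2U(t)+U(t-g).
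\end{equation}
By \eqref{chain}, outside an event of probability $Ce^{-c\theta^2g}$ the noise part of every $R_{i,t}$ has modulus at most $\theta\sqrt g/8$. Then $R_{i,\eta}\ge3\theta\sqrt g/8>\tilde a_s$. The leftmost global maximizer $\tau$ of $|R_{i,\cdot}|$ therefore satisfies $|\tau-\eta|\le g/2$ and $R_{i,\tau}\ge R_{i,\eta}$, and it is the peak $\tau_i$. By \eqref{mosum},
\[
\theta|\tau-\eta|\le4\max_{z\in\{\eta-g,\,\eta,\,\eta+g\}}|U(z+\tau-\eta)-U(z)|.
\]
By \eqref{chain}, the probability that this holds with $2^jy<|\tau-\eta|\le2^{j+1}y$ is at most $C\exp(-c2^jy\theta^2)$. Sum over $j\ge0$, and recall that $\xi_i\le L=6g$ always. This gives $\PP(\xi_i>y)\le Ce^{-c\Delta^2y}$ for $y\ge\Delta^{-2}$, and hence for all $y>0$. The claim follows on decreasing $c$.
\end{proof}

The last two lemmas give the lower bounds. In each, we construct a law $P_0$ with $f=0$ and noise satisfying (S), and a mixture $Q$ of signals plus iid $N(0,1)$ noise, such that $\chi^2(Q,P_0)\le\alpha^2$. An honest procedure returns an interval with probability at most $\alpha$ under $P_0$. It therefore does so with probability at most $2\alpha$ under $Q$, and hence under some signal in the mixture. We then say that the mixture is \emph{undetectable}. The first calculation is standard \citep{collier,pilliat}.

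\begin{lem}\label{lem4}
Let $1\le s\le p$, $\Gamma=\log(n/\delta)$ and $s\delta\Delta^2\le r(s,\Gamma)/3$. If $n/\delta$ exceeds a constant depending on $\alpha$, there is an undetectable mixture of signals with two change-points, each having spacing at least $\delta$ and exactly $s$ nonzero jump entries, all of modulus $\Delta$. Here $P_0$ is iid $N(0,1)$.
\end{lem}

\begin{proof}
Choose $j$ uniformly from $\{1,\dots,n_0\}$, where $n_0=\lfloor n/\delta\rfloor-2$, a uniform $s$-subset $\Omega$ of the series, and independent uniform signs. Let $f_{i,t}=\pm\Delta$ for $i\in\Omega$ and $t\in(j\delta,(j+1)\delta]$, and $f_{i,t}=0$ otherwise. With $z=\delta\Delta^2$ and an independent copy $\Omega'$,
\[
\chi^2(Q,P_0)\le n_0^{-1}\,\E(\cosh z)^{|\Omega\cap\Omega'|}\le n_0^{-1}\{1+(s/p)(\cosh z-1)\}^s .
\]
The last step holds because a hypergeometric variable is dominated in convex order by the corresponding binomial \citep[Theorem~4]{hoeffding}. Put $y=\sqrt{p\Gamma}/s$. By assumption, $z\le\Gamma/(2s)$ or $z\le\log(1+y)$. In the first case $\{\cdots\}^s\le e^{sz}\le e^{\Gamma/2}$. In the second, $\cosh z-1\le y^2/2$, and again $\{\cdots\}^s\le e^{\Gamma/2}$. Thus $\chi^2(Q,P_0)\le\sqrt{n/\delta}/n_0\le\alpha^2$.
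\end{proof}

\begin{lem}\label{lem5}
There is $C_1\ge1$, depending only on $\alpha$, with the following property. If $2\le s\le p$, $n\ge12\delta$ and
\[
\max\{1,\ \delta\min(\Delta^2,1)\}\le(n/\delta)^{1/(s-1)}/C_1,
\]
then there is an undetectable mixture over $\cF(s,\delta,\Delta)$.
\end{lem}

\begin{proof}
\emph{A stationary series with spontaneous jumps.} Let $(B_t)_{t\in\mathbb Z}$ be iid Bernoulli with mean $1/(16\delta)$. Call $t$ a \emph{seed} if $B_t=1$ and $B_{t'}=0$ for $0<|t'-t|\le3\delta$. This has probability $\beta\ge1/(32\delta)$. Let $w=\min(\delta,\lceil\Delta^{-2}\rceil)$, so that
\[
(w-1)\Delta^2\le1,\qquad\delta/w\le\max\{1,\delta\min(\Delta^2,1)\}.
\]
Let $(U_t)$ be iid uniform on $\{0,\dots,w-1\}$. Each seed $t$ creates a bump of height $\Delta$ on $(t+U_t,t+U_t+\delta]\subseteq(t,t+2\delta]$, which we say \emph{starts} at $t+U_t$. Bumps are separated by gaps of at least $\delta$. Let $X$ be the sum of the bumps and independent iid $N(0,1)$ noise. This process is strictly stationary. Under $P_0$ the first $s$ series are independent copies of $X$, and the others are iid $N(0,1)$.

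\emph{The mixture.} Let $T$ be the set of integers in $[3\delta,n-3\delta]$, so $|T|\ge n/2$. For $\eta\in T$ let $A_\eta$ be the event that a bump starts at $\eta$; then $\PP(A_\eta)=\beta$. Let $Q_\eta$ be $P_0$ conditioned on $A_\eta$ in each of the first $s$ series, and let $Q$ be the average of the $Q_\eta$. Under $Q_\eta$ we regard the bumps as the signal $f$. The noise is then iid $N(0,1)$, independent of $f$, and $(f,\eta)\in\cF(s,\delta,\Delta)$.

\emph{The divergence.} We also reveal the sequences $B$, which can only increase the divergence. For one series let $\zeta_\eta=\PP(A_\eta\mid B,X_1,\dots,X_n)$. The likelihood ratio of $Q_\eta$ is a product of $s$ independent copies of $\zeta_\eta/\beta$. Hence
\begin{equation}\label{chi}
1+\chi^2(Q,P_0)\le|T|^{-2}\sum_{\eta,\eta'\in T}\kappa(\eta,\eta')^s,\qquad\kappa(\eta,\eta')=\E(\zeta_\eta\zeta_{\eta'})/\beta^2 .
\end{equation}
We have $\zeta_\eta=0$ unless $(\eta-w,\eta]$ contains a seed $t$, which is then unique. Given $B$, only the data on $(t,t+2\delta]$ carry information on $U_t$. Writing $\varphi_v$ for their Gaussian density when $U_t=v$, we get $\zeta_\eta=\varphi_{\eta-t}/\sum_v\varphi_v$. We draw three conclusions.

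First, $\zeta_\eta$ is a function of the underlying independent variables within distance $4\delta$ of $\eta$. So $\kappa(\eta,\eta')=1$ if $|\eta-\eta'|>8\delta$.

Second, at most $9$ bumps start within distance $8\delta$ of $\eta$. So $\sum_{|\eta'-\eta|\le8\delta}\zeta_{\eta'}\le9$, and $\sum_{|\eta'-\eta|\le8\delta}\kappa(\eta,\eta')\le9/\beta$.

Third, the arithmetic--harmonic mean inequality gives $\varphi_u/\sum_v\varphi_v\le w^{-2}\sum_v\varphi_u/\varphi_v$. Given $U_t=u$, the ratio $\varphi_u/\varphi_v$ has mean $\exp(2|u-v|\Delta^2)\le e^2$. Thus $\E\zeta_\eta^2=\beta\,\E(\zeta_\eta\mid A_\eta)\le\beta e^2/w$. By Cauchy--Schwarz, $\kappa\le e^2/(\beta w)$ everywhere.

Inserting these facts in \eqref{chi},
\[
\chi^2(Q,P_0)\le\frac{9}{\beta|T|}\Big(\frac{e^2}{\beta w}\Big)^{s-1}\le576\,\frac\delta n\Big(\frac{32e^2\delta}{w}\Big)^{s-1}\le576\Big(\frac{32e^2}{C_1}\Big)^{s-1}.
\]
This is at most $\alpha^2$ for all $s\ge2$ if $C_1$ is large enough.
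\end{proof}

\subsection{Proofs of Theorems \ref{thm1}--\ref{thm4}}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
\emph{The local procedure.} Let $W$ be null. The factors in \eqref{E1} are positive, independent and of mean one, so $\E E_W^{(s)}=1$. Whether $t\in P$ is a peak of series $i$ is a fixed function of the noise in a neighborhood of $t$ contained in $W$. By stationarity its probability $q_i$ does not depend on $t$. Since there is at most one peak, and $\sum_{x\in\mathbb Z}e^{-|x|/w}\le3w$ for $w\ge1$,
\[
\E F_i(v)=1-Lq_i+q_i\sum_{t\in P}\Big(\frac12+\frac{L}{6w_s}e^{-|t-v|/w_s}\Big)\le1 .
\]
By independence $\E\tilde E_W^{(s)}\le1$, so $\E E_W\le1$. By Markov's inequality,
\begin{equation}\label{fwer}
\PP(\text{some null window is significant})\le\sum_{h\in\cH}\frac{n/h}{M_h}=\alpha .
\end{equation}

\emph{The joint procedure.} Let $\mathcal N_h$ be the deterministic set of cells $j$ at scale $h$ for which $I_j$ is a null subinterval of $(0,n]$. Let $\mathcal E_h$ be the event that $h$ is accepted and some leader lies in $\mathcal N_h$. It suffices to prove that $\sum_h\PP(\mathcal E_h)\le20/m$. Note that $m\ge200$.

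\emph{Step 1: the first false candidate.} Fix $h$ with $\mathcal N_h\ne\emptyset$. Let $(\kappa,\tau)$ be the lexicographically smallest pair $(k(j),j)$ over leaders $j\in\mathcal N_h$, with $\kappa=\infty$ if there is none. Whether a cell $j$ is a leader with $k(j)=k$ depends only on the first $k$ series. Hence so does the event $\{\kappa=k,\tau=j\}$. So too does the event $G_k$ that any two cells with $A_h(\cdot\,;[1,k])>1$ are at most $4$ or more than $20m$ apart. Define
\[
H_k(j)=\Big\{\max_{|j'-j|\le4}A_h(j';(k,p])>2\Big\}\cap\Big\{\max_{4<|j'-j|\le3m}A_h(j';(k,p])\le1\Big\}.
\]
This event depends only on series $k+1,\dots,p$ over $((j-3m)h,(j+3m+5)h]$. Shifts by multiples of $h$ preserve the grids at all scales $h'\le h$, and the series are jointly stationary. So $\PP(H_k(j))$ takes a common value $\varpi_k$ for all $j$ for which that range is a null subinterval of $(0,n]$.

Suppose that $\mathcal E_h$ occurs. Then $\kappa<\infty$, and $G_\kappa$ holds by monotonicity. The cluster of $\tau$ passes the check in step 3 of the procedure with some index $k'$, and $k'\ge\kappa$ because $\tau$ is its leader. No cell at distance between $5$ and $3m$ from $\tau$ is active. By monotonicity, $H_\kappa(\tau)$ occurs. Independence of the series now gives
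\begin{equation}\label{step1}
\PP(\mathcal E_h)\le\sum_{k=1}^p\PP(\kappa=k,\,G_k)\,\varpi_k .
\end{equation}

\emph{Step 2: disjoint events across scales.} Let $D$ be the length of a longest null interval. Let $V$ be a real random variable, uniform on the middle half of that interval and independent of the data. Its law does not depend on $h$. Call a window \emph{loud} if $A(W;[1,p])>2$. Let $d_h\in[0,\infty]$ be the distance from $V$ to the nearest left endpoint $u$ of a loud window at a scale at most $h$. As $d_h$ is nonincreasing in $h$, the events
\[
\mathcal R_h=\{mh\le d_h<2mh\}
\]
are disjoint for distinct scales. It remains to show that $\PP(\mathcal R_h)\ge(m/20)\PP(\mathcal E_h)$.

\emph{Step 3: moving the confirmation.} Since $\mathcal N_h\ne\emptyset$, we have $D\ge20mh$. Put $j_V=\lfloor V/h\rfloor$, and let $O_k$ be the event that $A_h(j;[1,k])\le1$ whenever $|j-j_V|\le m$. On $G_k$, the values of $V$ that violate $O_k$ form intervals of length at most $(2m+5)h$, at least $18mh$ apart. The range of $V$ has length $D/2$ and is covered by at most $D/(10mh)$ intervals of length $10mh$. So, on $G_k$ and given the first $k$ series, $O_k$ fails with probability at most $(2m+5)/(5m)\le1/2$.

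Let $x$ run over the numbers $m+5,m+14,m+23,\dots$ not exceeding $2m-5$. There are at least $m/10$ of them. The range on which $H_k(j_V+x)$ depends lies within $5mh\le D/4$ of $V$, so it is null. Hence this event has probability $\varpi_k$ given $V$ and the first $k$ series. The events for distinct $x$ are disjoint, since the cell with score above $2$ required by one of them must have score at most $1$ under any other.

On $O_k\cap H_k(j_V+x)$, both $A_h(j;[1,k])$ and $A_h(j;(k,p])$ are at most $1$ for $|j-j_V|\le m$. By \eqref{subadd} these cells contain no loud window, so $d_h\ge mh$. There is a loud window in a cell within distance $2m-1$ of $j_V$, so $d_h<2mh$. Thus $\mathcal R_h$ occurs. Summing over the disjoint events indexed by $k$ and $x$, and using \eqref{step1},
\[
\PP(\mathcal R_h)\ge\sum_{k=1}^p\PP(\kappa=k,\,G_k)\cdot\frac12\cdot\frac m{10}\,\varpi_k\ge\frac m{20}\,\PP(\mathcal E_h).\qedhere
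\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
By \eqref{fwer}, with probability at least $1-\alpha$ no null window is significant. On this event, suppose that a window $W$ at a scale $h\le\delta_\ell/10$ covers $\eta_\ell$ and is significant. Some returned window $W'$ of length at most $5h$ meets $W$. It covers a change-point, and any change-point that it covers is at distance less than $10h\le\delta_\ell$ from $\eta_\ell$. So $W'$ detects $\eta_\ell$. It remains to find such a $W$.

(a) Take $W=W_{\ell,h}$ and $s\in\cD$ with $S_\ell\le s<2S_\ell$. If $C\ge8C_0$, then \eqref{shift}, \eqref{condA} and Lemma~\ref{lem2} give $\E(1/E_W^{(s)})\le e^{-4\gamma_h}$. Since $2\Lambda\le e^{\gamma_h}$ and $M_h\le e^{\gamma_h}$,
\[
\PP(E_W<M_h)\le\PP\big(E_W^{(s)}<2\Lambda M_h\big)\le e^{-2\gamma_h}.
\]
Distinct pairs $(\ell,h)$ give distinct windows, and $\sum_h(n/h)e^{-2\gamma_h}\le\alpha$. This proves (a).

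(b) Take the window $W$ with $u=h(\lfloor\eta_\ell/h\rfloor-2)$. It covers only $\eta=\eta_\ell$, and $\eta\in[u+8g,u+12g)$. Write $w=w_s$, and let $\Omega$ be the support of $\theta_\ell$. If $C$ is large in terms of $K$, then $1\le w\le g$ and $\Delta\ge3\tilde a_s/\sqrt g$. By Lemma~\ref{lem3}(ii) and independence, with probability at least $1-e^{-x}$,
\[
\sum_{i\in\Omega}\xi_i\le\frac{s+x}{c\Delta^2}\le sw ,
\]
where the last step uses \eqref{condB}. By Lemma~\ref{lem3}(i), for $K$ large each series outside $\Omega$ has a peak with probability at most $\{s/(ep)\}e^{-2\gamma_h/s}$. As $\binom ps\le(ep/s)^s$, the probability that $s$ or more of them have peaks is at most $e^{-2\gamma_h}\le\alpha$.

Work outside these two exceptional events. At least $w$ points $v\in P$ satisfy $|v-\eta|\le w$. For such $v$ and $i\in\Omega$,
\[
F_i(v)\ge\frac{L}{6w}\exp(-1-\xi_i/w).
\]
This also holds when there is no peak, since $ye^{-y}\le1$. The factors outside $\Omega$ have product at least $2^{-s}$. Therefore, using $s\le2(s-1)$,
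\[
E_W\ge2^{-s}\tilde E_W^{(s)}\ge\frac wL\Big(\frac{L}{24e^2w}\Big)^s\ge\Big(\frac{L}{(24e^2)^2\,w}\Big)^{s-1}\ge M_h ,
\]
provided that $K\ge(24e^2)^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
Put $\Gamma=\log(n/\delta)$, $y=(n/\delta)^{1/(s-1)}$ and $r=r(s,\Gamma)$. In this proof $\lesssim$ hides constants depending on $\alpha$.

(a) Since $n/\delta\ge\Lambda$ and $|\cH|=1$, we have $\gamma_h\lesssim\Gamma$ and $M_h^{1/(s-1)}\le(20/\alpha)y$. Let $k=\lceil C\gamma_h\rceil$, with $C$ from Theorem~\ref{thm2}. If $s\ge2k$, the jump $\theta$ at $\eta$ has $\|\theta\|_{(k)}^2\ge s\Delta^2/2$. Then \eqref{condA} holds for $C_\alpha$ large, and Theorem~\ref{thm2}(a) applies.

If $s<2k$, then $s\lesssim\Gamma$. Hence $\sqrt{p/s}\lesssim\sqrt{p\Gamma}/s$, which gives $s\log(ep/s)\lesssim r$. Also $\gamma_h\lesssim r$ and $sy=s+s(y-1)\lesssim\rho(s)$. So for $C_\alpha$ large, Theorem~\ref{thm2}(b) applies with $x=\log(1/\alpha)$.

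(b) Take $c_\alpha=1/(9C_1)$. If $\delta\le c_\alpha y$, Lemma~\ref{lem5} applies for every $\Delta$. Now suppose that $s\delta\Delta^2\le c_\alpha\rho(s)$. If $s(y-1)\le2C_1r$, then $\rho(s)\le3C_1r$ and Lemma~\ref{lem4} applies. Otherwise $y>C_1$, because $s(y-1)\le sy\log y\le2y\Gamma\le2yr$. In that case $\rho(s)\le2sy$, so $\delta\Delta^2\le y/C_1$ and Lemma~\ref{lem5} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm4}]
(a) Fix a window $W$ at any scale $h'$, and $s\in\cD$. The variables $V_i=\phi_s(Z_{i,W})-\phi_s(Z'_{i,W})$ are independent and centered. By Lemma~\ref{lem1}, $\sum_i\E|V_i|^k\le(k!/2)\,v\,2^{k-2}$ for $k\ge2$, with $v=32p\pi_s$. Bernstein's bound on the moment generating function \citep[Theorem~2.10]{blm} and Doob's inequality give
\[
\PP\Big(\max_{k\le p}\Big|\sum_{i\le k}V_i\Big|>\sqrt{2vx}+2x\Big)\le2e^{-x}.
\]
For $x=2\gamma_{h'}$, Lemma~\ref{lem1} bounds the threshold by $24r(s,\gamma_{h'})$. Hence, outside an event of probability $\sum_{h'}2\Lambda(n/h')e^{-2\gamma_{h'}}\le1/(2\Lambda)$,
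\begin{equation}\label{good}
\Big|\sum_{i\in J}V_i\Big|\le48\,r(s,\gamma_{h'})\quad\text{for all windows, all $s\in\cD$ and all blocks $J$.}
\end{equation}
Under \eqref{good} every null window has $A(W;[1,p])\le1$. So at any scale $h'$, each active cell $j$ satisfies $jh'<\eta_\ell<(j+5)h'$ for some $\ell$. In particular, an accepted scale has at most $N$ clusters.

Now let $h$ be the scale in \eqref{condJ}. Fix $\ell$, and put $T=\|\theta_\ell\|_{(1)}^2$. Let $k$ be the first index with $\sum_{i\le k}\theta_{\ell,i}^2\ge T/2$. This sum is less than $T/2+\max_i\theta_{\ell,i}^2$, so also $\sum_{i>k}\theta_{\ell,i}^2\ge T/2$. Let $J$ be either $[1,k]$ or $(k,p]$, and let $\mu_J$ be the restriction to $J$ of the vector in \eqref{shift}. Then $\|\mu_J\|_2^2\ge hT/8$. For $W=W_{\ell,h}$, outside an event of probability $e^{-2\gamma_h}$,
\[
2\sum_{i\in J}\mu_iZ_{i,W}\ge-4\|\mu_J\|_2\sqrt{\gamma_h}\ge-\|\mu_J\|_2^2/2-8\gamma_h .
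\]
As $N\le n/h$, these $2N$ exceptional events have total probability at most $1/(2\Lambda)$.

Take $s\in\cD$ with $S_\ell\le s<2S_\ell$, and write $r=r(s,\gamma_h)$. By \eqref{condJ}, $hT\ge2500r$. On the support of $\mu$ we use $\phi_s(z+\mu_i)-\phi_s(z)\ge\mu_i^2+2\mu_iz-a_s^2$. Together with \eqref{good}, this gives
\[
\sum_{i\in J}\{\phi_s(Y_{i,W})-\phi_s(Y'_{i,W})\}\ge\frac{\|\mu_J\|_2^2}{2}-8\gamma_h-sa_s^2-48r\ge\frac{hT}{16}-60r>96r .
\]
So $A(W;[1,k])>2$ and $A(W;(k,p])>2$.

Thus, at scale $h$, the active cells belonging to each $\eta_\ell$ form a nonempty set of diameter at most $4$ that passes the check in step 3. Since $\delta\ge21mh$, these sets are more than $20m$ apart and their intervals $I_j$ lie in $(0,n]$. The scale $h$ is therefore accepted with $N$ clusters, so $\hat N=N$ and $\hat h\le h$. The $N$ returned intervals are disjoint, and each covers a change-point within $5\hat h$ of its location estimate. Hence each covers exactly one, which proves the first claim.

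Under \eqref{condJ2}, take the largest scale $h\le\delta/(21m)$. Then $h\ge c\alpha\delta$. Since $\gamma_\delta\ge\log(1/\alpha)$, we have $\gamma_h\le C\gamma_\delta$, and \eqref{condJ} follows from Lemma~\ref{lem1}.

(b) Apply Lemma~\ref{lem4} with $s\delta\Delta^2=r(s,\log(n/\delta))/3$. Its signals have $\|\theta_\ell\|_{(1)}^2=(s-1)\Delta^2\ge s\Delta^2/2$.

(c) Add to the first row of iid $N(0,1)$ noise an independent square wave with values $0$ and $\Delta$, half-period $n$ and uniformly random phase. The result satisfies (S), so an honest procedure returns an interval with probability at most $\alpha$. With probability at least $1/3$, the wave switches exactly once in the sample, at a time in $[n/4,3n/4]$. Given this event, an interval is returned with probability at most $3\alpha$. The same bound then holds for some fixed phase, and we take that wave as the signal.
\end{proof}

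\section{Extension to cross-sectionally dependent noise}\label{appB}

Some independence between the series is essential. Without it, the square wave in the last proof could be shared by all of them and would imitate any single change. Limited dependence can be allowed, by the H\"older argument of \citet{janson}. Say that (S$_q$) holds if each row of the noise is stationary and the rows can be split into $q$ classes, with the rows in each class mutually independent. Only $q$ has to be known. Examples are $(q-1)$-dependent rows and independent groups of at most $q$ rows.

\begin{Thm}
In the local procedure, compute \eqref{scores} and \eqref{E1} with $\gamma=q\gamma_h$, and use
\[
E_W=|\cD|^{-1}\sum_{s\in\cD}\big(E_W^{(s)}\big)^{1/q}.
\]
\begin{enumerate}[label=(\alph*)]
\item The guarantee \eqref{honest} holds over (S$_q$). Under (S$_q$) and (G), Theorem~\ref{thm2}(a) holds with $q\gamma_h$ in place of $\gamma_h$.
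\item Let $q$ divide both $p$ and $s\le p$, let $n/\delta\ge C_\alpha$, and let $s\delta\Delta^2\le r(s,q\log(n/\delta))/3$. For every procedure that is honest over (S$_q$), there are a pair in $\cF(s,\delta,\Delta)$ and a noise satisfying (S$_q$) and (G) for which an interval is returned with probability at most $2\alpha$.
\end{enumerate}
\end{Thm}

\begin{proof}
(a) Let $x_i\ge0$ be a function of row $i$. H\"older's inequality across classes and independence within classes give $\E\prod_ix_i^{1/q}\le(\prod_i\E x_i)^{1/q}$. Applied to the factors of \eqref{E1}, this shows that $\E E_W\le1$ for null $W$, so \eqref{fwer} holds. Applied to their reciprocals, with Lemma~\ref{lem2} at $\gamma=q\gamma_h$, it gives $\E(E_W^{(s)})^{-1/q}\le e^{-4\gamma_h}$ for $W=W_{\ell,h}$. The rest of the proof of Theorem~\ref{thm2}(a) is unchanged.

(b) Apply Lemma~\ref{lem4} to a panel of $p/q$ series with sparsity $s/q$, and repeat each series $q$ times. With $\Gamma=\log(n/\delta)$, multiplying the rate \eqref{rate} of the smaller panel by $q$ gives $s\log(1+\sqrt{pq\Gamma}/s)+q\Gamma=r(s,q\Gamma)$.
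\end{proof}

\end{document}
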